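# The Exact Noise Floor of Stochastic Mirror Descent with a Changing Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient methods and Adam are forms of stochastic mirror descent whose regularizer is revised at every step. On constrained nonconvex problems, however, the known guarantees for such methods need nearly exact gradient estimates or an essentially monotone regularizer. We determine what a changing regularizer costs when neither condition holds. If the noise has variance $\sigma^2$ and regularizers $j$ steps apart differ by at most $\omega(j)$, then the worst-case squared stationarity error has a floor of order
$$\sigma^2\Big(\sum_{k\ge0}2^{-k/2}\omega(2^k)\Big)^2 .$$
The upper bound is dimension-free and allows one sample per step, fixed momentum, and regularizers that depend on the current sample. The matching lower bound holds for every concave $\omega\le1$ and every constant step size, even on convex problems. As consequences, we obtain a guarantee for projected Adam and identify Hölder exponent $1/2$ as the threshold above which projected natural gradient descent keeps the optimal rate.

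## 1 INTRODUCTION

Many learning algorithms adapt their geometry as they run. Natural gradient descent measures each step in a metric that depends on the current iterate (Amari, 1998), and Adam builds its metric from recent gradients (Kingma and Ba, 2015). Without constraints, this freedom is easy to justify. Any well-conditioned preconditioner chosen before the sample is drawn gives a descent direction in expectation, so the usual rate of stochastic gradient descent (SGD) is preserved.

Constraints and nonsmooth penalties break this argument, because the update is no longer linear in the gradient. The classical analysis then leaves an error of order $\sigma^2$ that does not shrink with the step size (Ghadimi et al., 2016). For a *fixed* geometry, this noise floor is an artifact of the proof (Davis and Drusvyatskiy, 2019; Fatkhullin and He, 2024).

For a *changing* geometry, existing results avoid the difficulty in one of two ways. Some drive the error of the gradient estimate to zero (Yun et al., 2021; Huang et al., 2021; Fort and Moulines, 2023). Others force the metric to be monotone (Alacaoglu et al., 2021). To our knowledge, it has remained open how quickly the geometry may change before the plain method stops converging, and how large the resulting error is.

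In this paper, we answer this question up to constant factors for well-conditioned regularizers and constant step sizes. We show that the floor is determined by one number $B$, which adds up the changes of the geometry over all time scales. Our upper bound shows that the single-sample method behaves as if it used minibatches of size $B^{-2}$. Our lower bound builds a convex problem on which the objective never improves and the squared gradient stays at $\Omega(\sigma^2B^2)$. We then apply these results to projected Adam and projected natural gradient descent.

## 2 PROBLEM DEFINITION

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. We wish to minimize $F=f+h$. Here $h$ is a closed convex function with closed domain $X$, such as the indicator of a constraint set. The function $f$ is differentiable, possibly nonconvex, and satisfies
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le \tfrac L2\|y-x\|^2\qquad(x,y\in X).$$
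The initial point $x_0\in X$ is fixed, and $\Delta:=F(x_0)-\inf F$ is finite.

We measure stationarity by the proximal gap (Karimi et al., 2016),
$$\mathcal G_\lambda(x):=\frac2\lambda\max_{u\in X}\Big\{\langle\nabla f(x),x-u\rangle+h(x)-h(u)-\frac{\|u-x\|^2}{2\lambda}\Big\},\qquad \mathcal G:=\mathcal G_{1/L}.\tag{1}$$
When $h=0$, it equals $\|\nabla f(x)\|_*^2$. In the Euclidean case, it is at least the squared norm of the gradient mapping. Replacing $u$ by $x+(\lambda'/\lambda)(u-x)$ and using convexity of $h$ shows that
$$\mathcal G_{\lambda'}\ge\mathcal G_\lambda\quad\text{for }\lambda'\le\lambda.\tag{2}$$

The iterates $x_t$ are adapted to a filtration $(\mathcal F_t)$, and the search directions have the form
$$g_t=\nabla f(x_t)+\xi_t+\zeta_t-\zeta_{t+1},\qquad \mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb E\|\xi_t\|_*^2,\ \mathbb E\|\zeta_t\|_*^2\le\sigma^2.\tag{3}$$
An unbiased oracle has $\zeta\equiv0$. The telescoping term, a standard device in stochastic approximation (Benveniste et al., 1990), will account for momentum.

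After $T$ steps, the method returns $x_K$, with $K$ drawn uniformly and independently from $\{1,\dots,T\}$. Our goal is to determine the worst case of $\mathbb E\,\mathcal G(x_K)$.

## 3 MIRROR DESCENT WITH A CHANGING GEOMETRY

### 3.1 UPDATE RULE

For a differentiable $R$, let $D_R(y\|x)=R(y)-R(x)-\langle\nabla R(x),y-x\rangle$. At step $t$, the learner picks a regularizer $R_t$, writes $D_t=D_{R_t}$, and sets
$$x_{t+1}=\arg\min_{x\in X}\ \langle g_t,x\rangle+h(x)+\tfrac1\eta D_t(x\|x_t).\tag{4}$$
The regularizer is $\mathcal F_{t+1}$-measurable, so it may depend on $g_t$. We assume
$$\tfrac12\|y-x\|^2\le D_t(y\|x)\le\tfrac\kappa2\|y-x\|^2\qquad(x,y\in X).\tag{5}$$

A nondecreasing function $\omega$ with $\omega(0)=0$ is a *modulus* of $(R_t)$ if, almost surely, $\nabla(R_t-R_s)$ is $\omega(|t-s|)$-Lipschitz on $X$ for all $s,t$. For the Euclidean norm and $R_t(x)=\frac12x^\top M_tx$, it suffices that $\|M_t-M_s\|\le\omega(|t-s|)$. We define the *roughness*
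$$B=B(\omega):=\sum_{k\ge0}2^{-k/2}\,\omega(2^k).$$

We take these assumptions to hold for all $t\ge0$. This loses no generality, since a finite run can be continued with exact gradients and a frozen regularizer.

### 3.2 CHOICES OF REGULARIZER

Both examples below use the Euclidean norm and unbiased stochastic gradients $\hat g_t$ with $\|\hat g_t\|\le G$.

**Natural Gradient.** Let $h$ be the indicator of $X$, let $g_t=\hat g_t$, and let $M_t=M(x_t)$. Suppose that $I\preceq M(x)\preceq\kappa I$ and $\|M(x)-M(y)\|\le H\|x-y\|^\alpha$ for some $\alpha\in(0,1]$. The optimality condition of (4) gives $\|x_{t+1}-x_t\|\le\eta G$. Hence $\omega(j)=\min\{\kappa,H(\eta Gj)^\alpha\}$ is a modulus.

**Adam.** Starting from $g_{-1}=0$ and $V_{-1}=0$, let
$$g_t=\beta_1g_{t-1}+(1-\beta_1)\hat g_t,\quad V_t=\beta_2V_{t-1}+(1-\beta_2)\operatorname{diag}(\hat g_t\hat g_t^\top),\quad M_t=I+V_t^{1/2}/\epsilon.$$
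Then (4) is projected (or proximal) Adam with damping $\epsilon$, learning rate $\eta\epsilon$, and no bias correction. Condition (3) holds with $\zeta_t=\frac{\beta_1}{1-\beta_1}g_{t-1}$ and $\sigma=G/(1-\beta_1)$. Condition (5) holds with $\kappa=1+G/\epsilon$. Since $\|V_t-V_{t-1}\|\le(1-\beta_2)G^2$ and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, a modulus is $\omega(j)=\frac G\epsilon\min\{1,\sqrt{(1-\beta_2)j}\}$.

**Table 1: Roughness of Common Geometries** (up to constants, for $\delta,\eta\le1$)

| Geometry | $\omega(j)$ for $j\ge1$ | $B^2$ |
|---|---|---|
| Fixed | $0$ | $0$ |
| Arbitrary | $1$ | $1$ |
| Changes by $\delta$ per step | $\min\{1,\delta j\}$ | $\delta$ |
| Adam, $\delta=1-\beta_2$ | $\min\{1,\sqrt{\delta j}\}$ | $\delta\log^2(2/\delta)$ |
| Natural gradient, $\alpha\ne1/2$ | $\min\{1,(\eta j)^\alpha\}$ | $\eta^{\min\{2\alpha,1\}}$ |

## 4 WHY A FLOOR APPEARS

We first show that a changing geometry can prevent convergence. We then ask how much can be proved by comparing only consecutive regularizers. Appendix A contains the proofs.

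### 4.1 A PLANAR EXAMPLE

Write $x=(z,y)$ and take $X=\mathbb R\times Y$ for a closed convex set $Y$. For a vector $c$, consider the sheared regularizer
$$R^c(z,y)=\tfrac12(z-\langle c,y\rangle)^2+\tfrac12\|y\|^2.$$
Substituting $z-\langle c,y\rangle$ for $z$ separates the update (4). For $g=(g^z,g^y)$, it becomes
$$y^+=\Pi_Y\big(y-\eta(g^y+g^zc)\big),\qquad z^+=z-\eta g^z+\langle c,y^+-y\rangle,\tag{6}$$
where $\Pi_Y$ is the Euclidean projection. When $c$ is fixed, an excursion of $y$ has no net effect on $z$. When $c$ changes between the outward trip and the return, the excursion leaves $z$ displaced.

**Proposition 1.** *Let $Y=[0,\infty)$, $f(z,y)=z^2/2+3y$, and $b\in(0,1/4]$. When $y_t=0$, use $R^0$ and add a fair $\pm4$ noise to $g^y$. When $y_t>0$, use $R^{-b}$ and the exact gradient. Start at the minimizer $(0,0)$, with step sizes satisfying $\eta_t/2\le\eta_{t+1}\le\eta_t\le1$ and $\sum_t\eta_t=\infty$. Then*
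$$\liminf_{t\to\infty}\ \mathbb E\,\mathcal G(x_t)\ge b^2/16.$$

This example uses only two metrics, which can be arbitrarily close, and each is chosen before the sample is drawn. It also shows that decaying step sizes do not remove the floor.

### 4.2 BOUNDED GROWTH

**Proposition 2.** *Let $\zeta\equiv0$ and $\eta\le1/(4L)$. Fix $R_{-1}$ satisfying (5). Suppose there are deterministic $\delta_t\in[0,\kappa-1]$ such that*
$$\mathbb E[D_t(u\|x_t)\mid\mathcal F_t]\le(1+\delta_t)D_{t-1}(u\|x_t)$$
*for every $\mathcal F_t$-measurable $u\in X$. Then, with $\bar\delta=\frac1T\sum_{t<T}\delta_t$,*
$$\mathbb E\,\mathcal G(x_K)\le8\kappa^2\Big(\frac\Delta{\eta T}+\eta L\sigma^2+\bar\delta\sigma^2\Big).$$

The usual telescoping argument pays $\bar\delta/\eta$ in place of $\bar\delta$. It therefore needs $\sum_t\delta_t=O(1)$ to reach the rate $T^{-1/2}$, whereas Proposition 2 allows $\sum_t\delta_t=O(\sqrt T)$. For example, the regularizer may be replaced arbitrarily once every $\sqrt T$ steps, or at random times with the same frequency.

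However, Proposition 2 treats small changes as if they always accumulated. The one-step changes in Section 3.2 are of order $\eta^\alpha$ and $\sqrt{1-\beta_2}$, while the changes over $j$ steps can be far less than $j$ times larger. A sharp answer has to use every time scale.

## 5 THE EXACT FLOOR

We now show that the floor is of order $\sigma^2B^2$. Appendix B contains the proofs.

### 5.1 UPPER BOUND

**Theorem 1.** *Assume (3) and (5), let $\omega$ be a modulus of $(R_t)$, and let $\eta\le1/(4L)$. Define*
$$m=\max\Big\{1,\Big\lfloor\min\Big\{T,\ \frac1{4\eta L},\ \frac1{(32B)^2}\Big\}\Big\rfloor\Big\}.$$
*Then*
$$\mathbb E\,\mathcal G(x_K)\le52\kappa\Big(\frac\Delta{\eta T}+\frac{12\sigma^2}m\Big)=O\Big(\kappa\Big(\frac\Delta{\eta T}+\eta L\sigma^2+\frac{\sigma^2}T+\sigma^2B^2\Big)\Big).$$

The first bound has the form of the classical guarantee for minibatches of size $m$, although the algorithm uses one sample per step. If $B=O(T^{-1/4})$, then a step size of order $T^{-1/2}$ gives $\mathbb E\,\mathcal G(x_K)=O(T^{-1/2})$. This rate is optimal among stochastic first-order methods (Arjevani et al., 2023).

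The proof studies a window of $m$ steps with a uniformly random starting time. We split the regularizer into pieces that are constant on blocks of length $2^k$. On each block the Bregman terms telescope, so the piece is charged only for the net displacement across that block. Averaged over the starting time, this displacement grows like $2^{k/2}$. The resulting cost per step at scale $k$ is proportional to $2^{-k/2}\omega(2^k)$.

### 5.2 LOWER BOUND

**Theorem 2.** *Let $\omega:[0,\infty)\to[0,1]$ be concave, nondecreasing and nonzero, with $\omega(0)=0$. For all $L,\sigma,\eta>0$, there are*

- *a Euclidean problem with $f(z,y)=Lz^2/2$ and $X=\mathbb R\times Y$, where $Y$ is a polytope,*
- *an unbiased oracle with $\|\xi_t\|=\sigma$, and*
- *quadratic regularizers with $\kappa=4$ and modulus $\omega$, each determined by the current iterate,*

*such that, from a suitable $x_0$ and for every realization of the noise,*
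$$F(x_t)=F(x_0)\quad\text{and}\quad\mathcal G(x_t)=\sigma^2\gamma^2\qquad\text{for all }t\ge0,$$
*where $B/23040\le\gamma\le B/640$.*

The instance does not depend on $T$, and its initial gap $\Delta=\sigma^2\gamma^2/(2L)$ does not depend on $\eta$. Thus, for $\kappa=4$, Theorems 1 and 2 determine the worst-case floor up to a universal constant. In particular, the rate $T^{-1/2}$ can be guaranteed for all geometries with modulus $\omega$ if and only if $B(\omega)=O(T^{-1/4})$. Taking $\omega(j)=\min\{1,\delta j\}$ also shows that the term $\bar\delta\sigma^2$ in Proposition 2 is tight.

The main difficulty is to obtain the full sum over scales. Dividing the noise variance among separate constructions, one per scale, would give only the $\ell_2$ norm of the terms of $B$. Instead, our polytope turns each noise vector through a sequence of right angles, each at half the previous speed, while preserving a constant fraction of its length. The same noise then displaces $z$ once at every scale.

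### 5.3 CONSEQUENCES

**Corollary 1.** *For all $\beta_1,\beta_2\in[0,1)$ and $\eta\le1/(4L)$, Adam as defined in Section 3.2 satisfies*
$$\mathbb E\,\mathcal G(x_K)\le C\Big(\frac1{\eta T}+\eta+(1-\beta_2)\log^2\frac2{1-\beta_2}\Big),$$
*where $C$ depends only on $L,\Delta,G,\epsilon$ and $\beta_1$.*

The last term does not involve $\eta$. A large fixed $\beta_2$ therefore keeps the floor small at every admissible learning rate, with no running maximum and no growing batch.

**Corollary 2.** *Let $T\ge2$. With a suitable constant step size, natural gradient descent as defined in Section 3.2 satisfies*
$$\mathbb E\,\mathcal G(x_K)=\begin{cases}O(T^{-2\alpha/(1+2\alpha)}),&\alpha<1/2,\\ O(T^{-1/2}\log T),&\alpha=1/2,\\ O(T^{-1/2}),&\alpha>1/2.\end{cases}$$
*The first rate is tight. For each $\alpha<1/2$, $T$ and $\eta$, some convex instance with $L,\Delta,G,H\le1$ and $\kappa\le4$ has $\mathbb E\,\mathcal G(x_K)=\Omega(T^{-2\alpha/(1+2\alpha)})$.*

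## 6 RELATED WORK

Ghadimi et al. (2016) bound the squared gradient mapping by $O(\Delta/(\eta T)+\sigma^2/b)$ for batch size $b$. Their argument treats one step at a time, so it extends to changing regularizers and corresponds to $m=1$ in Theorem 1. Davis and Drusvyatskiy (2019) removed the floor for a fixed Euclidean metric using the Moreau envelope. Zhang and He (2018) and Fatkhullin and He (2024) treat a fixed Bregman geometry, including regularizers that violate the upper bound in (5). The projected natural gradient method of Guilmeau et al. (2026) also has a fixed mirror map. Theorem 1 covers the range between fixed and arbitrary geometries, and Theorem 2 shows that it is tight throughout.

For changing metrics, a standard assumption is summable variation (Combettes and Vũ, 2014). The closest result to ours is that of Alacaoglu et al. (2021), who analyze constrained AMSGrad with one sample per step and rely on its monotone preconditioner. General preconditioners can be handled with growing batches (Yun et al., 2021), variance reduction (Fort and Moulines, 2023), or a momentum parameter tending to one (Huang et al., 2021). Gao et al. (2024) exhibit a floor for proximal SGD with a fixed metric, but for the stricter measure $\operatorname{dist}(0,\partial F(x_t))$. In Theorem 2, the objective value itself stalls.

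Reddi et al. (2018) showed that Adam can fail when its metric is correlated with the current gradient. Without constraints, this can be addressed by a large $\beta_2$ (Défossez et al., 2022; Zhang et al., 2022) or by removing the correlation (Taniguchi et al., 2024). Corollary 1 extends the first remedy to constrained problems. Theorem 2 shows that the second is not sufficient for general preconditioners once constraints are present.

Our proofs adapt several known ideas. Proposition 2 uses the Moreau envelope with a time-varying parameter. Comparing the iterates to an earlier iterate is a device from last-iterate analysis (Shamir and Zhang, 2013). The dyadic splitting follows the construction of the Young (1936) integral, and a continuous analogue of $B$ appears in the regularity theory of linear evolution equations (Haak and Ouhabaz, 2015). The lower bound takes the convex hull of prescribed iterates, as in convex interpolation (Taylor et al., 2017). It turns vectors by many small projections, as in Kopecká and Paszkiewicz (2017).

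## 7 CONCLUSION

We have shown that a changing geometry adds an error of order $\sigma^2B^2$ to constrained stochastic mirror descent, and that this error is attained. The matching bounds concern constant step sizes and bounded condition numbers, and they allow the dimension to grow as $B$ decreases. We have not determined the best dependence on $\kappa$, or whether the logarithms in Corollaries 1 and 2 are needed for those particular algorithms.

## A Proofs for Section 4

### A.1 Proof of Proposition 1

We show by induction that $0\le z_t\le2b$ and $y_t\in\{0,\eta_{t-1}\}$. There are two cases in (6).

- If $y_t=0$, then $y_{t+1}$ equals $\eta_t$ or $0$, each with probability $1/2$.
- If $y_t=\eta_{t-1}$, then $y_t\le2\eta_t\le\eta_t(3-bz_t)$, so $y_{t+1}=0$.

In both cases $z_{t+1}=(1-\eta_t)z_t+by_t$, which lies in $[0,2b]$.

For $t\ge1$, the identity $\Pr(y_t>0)=\frac12\Pr(y_{t-1}=0)$ gives $\Pr(y_t>0)\in[\frac14,\frac12]$. Therefore
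$$\mathbb Ez_{t+1}\ge(1-\eta_t)\mathbb Ez_t+\eta_tb/4.$$
Since $\sum_t\eta_t=\infty$, we get $\liminf_t\mathbb Ez_t\ge b/4$. The result follows from $\mathcal G(x_t)\ge z_t^2$ and Jensen's inequality. ∎

### A.2 Proof of Proposition 2

We start with a standard one-step inequality, which Appendix B also uses. Write $d_t=x_{t+1}-x_t$.

**Lemma 1.** *If $\eta L\le1/2$, then for every $u\in X$,*
$$\eta\big(F(x_{t+1})-F(u)\big)+D_t(u\|x_{t+1})-D_t(u\|x_t)\le\tfrac{\eta L}2\|x_t-u\|^2-\tfrac14\|d_t\|^2-\eta\langle g_t-\nabla f(x_t),x_{t+1}-u\rangle.$$

*Proof.* The optimality condition of (4) and the three-point identity give
$$\eta\big(\langle g_t,x_{t+1}-u\rangle+h(x_{t+1})-h(u)\big)\le D_t(u\|x_t)-D_t(u\|x_{t+1})-\tfrac12\|d_t\|^2.$$
Smoothness gives
$$f(x_{t+1})-f(u)\le\langle\nabla f(x_t),x_{t+1}-u\rangle+\tfrac L2\|d_t\|^2+\tfrac L2\|x_t-u\|^2.$$
Add $\eta$ times the second inequality to the first. ∎

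Taking $u=x_t$ yields $\eta(F(x_{t+1})-F(x_t))+\frac12\|d_t\|^2\le\eta^2\|g_t-\nabla f(x_t)\|_*^2$. Hence $F(x_t)$ and $\|x_t\|^2$ are integrable. Every comparison point $u$ used below satisfies $F(u)+c\|u-x_t\|^2\le F(x_t)$ for some $t$ and some constant $c>0$. All expectations below are therefore finite. Minimizers and maximizers are chosen measurably.

*Proof of Proposition 2.* Define weights backward in time by
$$p_T=\eta L,\qquad p_t=(1+\delta_t+\eta L)\frac{p_{t+1}}{1+p_{t+1}}.$$
The expression $(1+a)p/(1+p)$ increases in both $a$ and $p$, and it equals $a$ at $p=a$. By induction, $\eta L\le p_t\le\kappa$. Let
$$\Phi_t=\min_{u\in X}\Big\{F(u)+\frac{p_t}\eta D_{t-1}(u\|x_t)\Big\},$$
and let $u_t$ be a minimizer. Then $u_t$ is $\mathcal F_t$-measurable, and $\inf F\le\Phi_t\le F(x_t)$.

Apply Lemma 1 with $u=u_t$. We have $\mathbb E\langle\xi_t,x_t-u_t\rangle=0$ and $\eta|\langle\xi_t,d_t\rangle|\le\frac14\|d_t\|^2+\eta^2\|\xi_t\|_*^2$. Thus
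$$\mathbb E\big[\eta(F(x_{t+1})-F(u_t))+D_t(u_t\|x_{t+1})\big]\le(1+\delta_t+\eta L)\,\mathbb ED_{t-1}(u_t\|x_t)+\eta^2\sigma^2.$$
Write $p=p_{t+1}$ and multiply by $p/\eta$. Using $\Phi_{t+1}\le F(u_t)+\frac p\eta D_t(u_t\|x_{t+1})$ and the definition of $p_t$, we obtain
$$\mathbb E[\Phi_{t+1}+pF(x_{t+1})]\le(1+p)\mathbb E\Phi_t+p\eta\sigma^2.$$
Equivalently,
$$\frac p{1+p}\mathbb E[F(x_{t+1})-\Phi_{t+1}]\le\mathbb E[\Phi_t-\Phi_{t+1}]+\frac p{1+p}\eta\sigma^2.\tag{7}$$

By smoothness and (5), $F(x_{t+1})-\Phi_{t+1}\ge\frac\lambda2\mathcal G_\lambda(x_{t+1})$, where $1/\lambda=L+\kappa p/\eta\le2\kappa p/\eta$. By (2) and $1+p\le2\kappa$, the left side of (7) is at least $\frac\eta{8\kappa^2}\mathbb E\,\mathcal G(x_{t+1})$. Finally,
$$\sum_{t=1}^T\frac{p_t}{1+p_t}\le\sum_{t=1}^T\log(1+p_t)=\sum_{t<T}\log(1+\delta_t+\eta L)+\log\frac{p_T}{p_0}\le T(\bar\delta+\eta L).$$
Summing (7) over $0\le t<T$ proves the claim. ∎

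## B Proofs for Section 5

### B.1 Proof of Theorem 1

For $t<0$, set $x_t=x_0$, $R_t=R_0$, $\xi_t=0$ and $\zeta_t=\zeta_0$. The function $\omega$ remains a modulus. Lemma 1 holds for $t<0$ and $u=x_0$, because both sides vanish.

Let $N=T+m$ and $W=\eta m\Delta+6N\eta^2\sigma^2$. For $1\le n\le m$, define
$$I_n=\{1-n,\dots,N-n\},\qquad Q_n=\sum_{s\in I_n}\mathbb E\|x_{s+n}-x_s\|^2,\qquad v^2=\max_{1\le n\le m}\frac{Q_n}n.$$
The sum $Q_n$ includes every nonzero increment of length $n$ that ends by time $N$. Consequently,
$$\sum_{s\in I_n}\mathbb E\|x_{s+b}-x_{s+a}\|^2\le Q_{b-a}\le(b-a)v^2\qquad(0\le a<b\le n).\tag{8}$$

The first lemma freezes the regularizer at the start of a window.

**Lemma 2.** *Let $\mathcal B_k$ be the set of pairs $(a,b)$ such that $a<n$ is a positive odd multiple of $2^k$ and $b=\min\{a+2^k,n\}$. Then $|\mathcal B_k|\le n2^{-k}$. For every $s$ and every $u\in X$,*
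$$\sum_{t=s}^{s+n-1}\big[D_t(u\|x_{t+1})-D_t(u\|x_t)\big]\ge D_s(u\|x_{s+n})-D_s(u\|x_s)-Z_s(u),$$
*where*
$$Z_s(u)=\sum_{k\ge0}\omega(2^k)\sum_{(a,b)\in\mathcal B_k}\|x_{s+b}-x_{s+a}\|\Big(\tfrac32\|x_{s+a}-u\|+\tfrac12\|x_{s+b}-u\|\Big).$$

*Proof.* The bound on $|\mathcal B_k|$ is immediate. For $0\le i<n$, clearing the binary digits of $i$ from the lowest upward gives
$$R_{s+i}=R_s+\sum_{k\ge0}\sum_{(a,b)\in\mathcal B_k}\mathbf 1\{a\le i<b\}\,\big(R_{s+a}-R_{s+a-2^k}\big).$$
Bregman divergences are linear in the regularizer. The term $R_s$ therefore telescopes over the whole window. Each $E=R_{s+a}-R_{s+a-2^k}$ telescopes over its own block and contributes $D_E(u\|y)-D_E(u\|x)$, where $x=x_{s+a}$ and $y=x_{s+b}$. Now
$$D_E(u\|y)-D_E(u\|x)=D_E(x\|y)+\langle\nabla E(x)-\nabla E(y),u-x\rangle.$$
Since $\nabla E$ is $\omega(2^k)$-Lipschitz, the absolute value is at most $\omega(2^k)\|y-x\|(\frac12\|y-x\|+\|u-x\|)$. The triangle inequality completes the proof. ∎

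The second lemma sums over all starting times.

**Lemma 3.** *Let $n\le m$. For $s\in I_n$, let $u_s\in X$ be $\mathcal F_s$-measurable when $s\ge0$, and let $u_s=x_0$ when $s<0$. Suppose $F(u_s)$ and $\|u_s\|^2$ are integrable. Put $r_i^2=\sum_{s\in I_n}\mathbb E\|x_{s+i}-u_s\|^2$ and $r=\max_{0\le i\le n}r_i$. Then*
$$\eta n\sum_{s\in I_n}\mathbb E[F(x_s)-F(u_s)]+\tfrac14r_n^2\le nW+\kappa r_0^2+\tfrac18r^2+\tfrac1{16}\sqrt n\,vr.$$

*Proof.* Fix $s$, write $u=u_s$, and sum Lemma 1 over $s\le t<s+n$. By (3),
$$\sum_t\langle g_t-\nabla f(x_t),x_{t+1}-u\rangle=\sum_t\langle\xi_t,x_t-u\rangle+\sum_t\langle\xi_t+\zeta_t,d_t\rangle+\langle\zeta_s,x_s-u\rangle-\langle\zeta_{s+n},x_{s+n}-u\rangle.$$
The first sum has mean zero. To each remaining term, apply $\eta|\langle a,b\rangle|\le\eta^2\|a\|_*^2+\frac14\|b\|^2$. The terms $\frac14\|d_t\|^2$ cancel, and the noise contributes at most $(4n+2)\eta^2\sigma^2\le6n\eta^2\sigma^2$ in expectation. Lemma 2 and (5) then give
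$$\eta\sum_{i=1}^n\mathbb E[F(x_{s+i})-F(u)]+\tfrac14\mathbb E\|x_{s+n}-u\|^2\le\kappa\,\mathbb E\|x_s-u\|^2+\tfrac{\eta L}2\sum_{i=0}^{n-1}\mathbb E\|x_{s+i}-u\|^2+6n\eta^2\sigma^2+\mathbb EZ_s(u).$$

We sum this inequality over the $N$ values $s\in I_n$ and bound three groups of terms.

*Function values.* For $1\le i\le n$, the sum $\sum_{s\in I_n}(F(x_s)-F(x_{s+i}))$ telescopes. Its $i$ surviving positive terms have indices at most $0$, so the sum is at most $i\Delta$. Replacing each $F(x_{s+i})$ by $F(x_s)$ therefore costs at most $\eta n^2\Delta$. Together with the noise, this is at most $nW$.

*Curvature.* The terms containing $L$ add up to at most $\eta Lnr^2/2\le r^2/8$.

*Changes of geometry.* If $m=1$, then $Z_s=0$. Otherwise $\sqrt mB\le1/32$, and Cauchy–Schwarz with (8) gives
$$\sum_{s\in I_n}\mathbb EZ_s(u_s)\le\sum_k\omega(2^k)\cdot n2^{-k}\cdot2^{k/2}v\cdot2r=2nBvr\le\tfrac1{16}\sqrt n\,vr.\qquad∎$$

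We prove the theorem by applying Lemma 3 twice.

**Displacement.** Take $u_s=x_s$. Then $r_0=0$ and $r_n^2=Q_n$, while (8) gives $r^2\le nv^2$. Lemma 3 yields $\frac14Q_n\le nW+\frac3{16}nv^2$. Dividing by $n$ and maximizing over $n\le m$ gives
$$v^2\le16W.\tag{9}$$

**Stationarity.** Take $n=m$ and $\lambda=\eta m/(4\kappa)\le1/(16L)$. For $s\ge0$, let $u_s$ attain the maximum defining $\mathcal G_\lambda(x_s)$. Smoothness gives
$$F(x_s)-F(u_s)\ge\frac\lambda2\mathcal G_\lambda(x_s)+\Big(\frac1{2\lambda}-\frac L2\Big)\|x_s-u_s\|^2.$$
The left side of Lemma 3 is thus at least
$$\frac{\eta^2m^2}{8\kappa}\sum_{s=0}^T\mathbb E\,\mathcal G_\lambda(x_s)+\big(2\kappa-\tfrac18\big)r_0^2.$$
By (8), $r^2\le2r_0^2+2mv^2$. Using also $\sqrt m\,vr\le\frac12(mv^2+r^2)$, the right side is at most
$$mW+\big(\kappa+\tfrac5{16}\big)r_0^2+\tfrac{11}{32}mv^2.$$
Since $\kappa\ge1$, the terms in $r_0^2$ can be dropped. By (9) and (2),
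$$\sum_{s=0}^T\mathbb E\,\mathcal G(x_s)\le\frac{8\kappa}{\eta^2m^2}\cdot\frac{13}2mW=52\kappa\Big(\frac\Delta\eta+\frac{6N\sigma^2}m\Big).$$
Finally, use $N\le2T$ and $1/m\le2\max\{1/T,\,4\eta L,\,(32B)^2\}$. ∎

### B.2 Proof of Theorem 2

We first construct the run for the update (6) with unit step size and unit noise, and rescale it at the end.

**Splitting $\omega$ into scales.** Let $s_0=\omega(1)$ and $s_k=2^{1-k}(\omega(2^k)-\omega(2^{k-1}))$ for $k\ge1$. These slopes decrease to zero, so $b_k:=2^k(s_k-s_{k+1})$ is nonnegative. The piecewise linear interpolant of $\omega$ at $0,1,2,4,\dots$ is the left side of
$$\sum_{k\ge0}b_k\min\{1,j2^{-k}\}\le\omega(j),\tag{10}$$
and equality holds when $j$ is a power of two. Hence $\sum_kb_k\le1$, $b_k\le\omega(2^k)$, and
$$B=\sum_kb_k2^{-k/2}\sum_{l\ge0}2^{-|l-k|/2}\le6\sum_kb_k2^{-k/2}.$$
Let $J$ be the least integer with $2^{J/2}\ge12/B$. It is positive because $B<4$. The terms with $k>J$ contribute at most $B/12$ to $\sum_kb_k2^{-k/2}$. Therefore
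$$2^{J/2}\le17/B,\qquad S:=\sum_{k\le J}b_k2^{-k/2}\in[B/12,\,B].\tag{11}$$

**The path of one noise vector.** Let $e,e_0,\dots,e_{J+1}$ be an orthonormal basis of $\mathbb R^{J+3}$. For $0\le k\le J$, put $\ell_k=2^{k+2}$ and $\theta_k=\pi/(2\ell_k)$. Let $P=2+\sum_{k\le J}\ell_k$. We index positions by an *age* $a\in\{0,\dots,P-1\}$, read modulo $P$.

Define unit vectors $w(1),\dots,w(P-1)$ by starting at $w(1)=e_0$ and following arcs $0,\dots,J$ in order. Arc $k$ is the quarter circle from $e_k$ to $e_{k+1}$, traversed in $\ell_k$ equal steps. If $a\to a+1$ is step $i\in\{1,\dots,\ell_k\}$ of arc $k$, set
$$\begin{aligned}w(a+1)&=\cos(i\theta_k)\,e_k+\sin(i\theta_k)\,e_{k+1},&\rho_{a+1}&=\rho_a\cos\theta_k,\\ \tau(a)&=-\sin(i\theta_k)\,e_k+\cos(i\theta_k)\,e_{k+1},\qquad&c(a)&=\frac{b_k}{10\sqrt{\ell_k}}\sin(2i\theta_k)\,\tau(a).\end{aligned}$$
Here $\rho_1=\rho:=1/32$. We also set $c(0)=c(P-1)=0$ and
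$$q(0)=0,\qquad q(a)=\rho_aw(a)\ \ (a\ge1),\qquad p(a)=q(a)+\tfrac14\mathbf 1\{a=1\}\,e.$$
Every step of arc $k$ satisfies
$$q(a+1)-q(a)=\rho_a\sin\theta_k\,\tau(a),\qquad\tau(a)\perp w(a+1).\tag{12}$$
Moreover, $\rho\ge\rho_a\ge\rho(1-\sum_k\ell_k\theta_k^2/2)\ge\rho(1-\pi^2/16)>0.38\rho$.

Define $\gamma=\sum_a\langle c(a),p(a+1)-p(a)\rangle$. We have $\sin\theta_k\sum_{i=1}^{\ell_k}\sin(2i\theta_k)=\cos\theta_k\in[0.92,1]$. With (12), this gives $S/1920\le\gamma\le S/640$. Also, $\sum_a\|c(a)\|\le\sqrt{\ell_J}/10=2^{J/2}/5$. By (11),
$$\frac B{23040}\le\gamma\le\frac B{640},\qquad\gamma\sum_a\|c(a)\|\le\frac{17}{3200}<\rho.\tag{13}$$

**The instance.** The variable $y$ consists of $P$ blocks in $\mathbb R^{J+3}$, indexed by $l\in\mathbb Z_P$. For a phase $t\in\mathbb Z_P$ and signs $\epsilon\in\{\pm1\}^P$, define a *state* and its shear by
$$y(t,\epsilon)=\big(\epsilon_l\,p(t-l)\big)_l,\qquad c(t,\epsilon)=\big(\epsilon_l\,c(t-l)\big)_l.$$
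Let $Y$ be the convex hull of all states. A state determines its phase and the signs of its nonzero blocks, so it determines its shear.

Start at any state of phase $0$. At time $t$, use the regularizer $R^{c_t}$, where $c_t$ is the shear of the current state. For the block $l$ of age $0$, redraw $\epsilon_l$ uniformly. Let $g^y$ equal $-\epsilon_le$ in this block and zero elsewhere. This noise has conditional mean zero and norm one.

**The iterates follow the prescribed path.** Suppose $g^z=\gamma$. We claim that (6) moves to the state $y(t+1,\epsilon)$, with the updated signs. In a block $l$ of age $a$, the point to be projected minus the claimed projection equals $\epsilon_l\nu(a)$, where
$$\nu(a)=p(a)-p(a+1)+\mathbf 1\{a=0\}\,e-\gamma c(a).$$
The variational inequality for a projection need only be checked against the states. It therefore suffices to show that, for every $r\in\{0,\dots,P-1\}$,
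$$\sum_a|\langle\nu(a),p(a+1+r)\rangle|\le\sum_a\langle\nu(a),p(a+1)\rangle.\tag{14}$$

By (12) and $p(0)=0$, every term on the right vanishes except the one with $a=0$, which equals $3/16-\rho^2$. So (14) holds with equality for $r=0$.

Now let $r\ne0$. We split the left side of (14) into four contributions.

1. *Components along $e$.* These occur only in $\nu(0)$, $\nu(1)$ and $p(1)$, with coefficients $3/4$, $1/4$ and $1/4$. Since $\nu(0)$ is not paired with $p(1)$, they contribute at most $1/16$.

2. *The remaining parts of $\nu(0)$ and $\nu(P-1)$.* These contribute at most $2\rho^2$.

3. *The terms $\gamma c(a)$.* By (13), these contribute at most $\rho^2$.

4. *The increments of $q$ along the arcs.* The age $a'$ paired with $a$ satisfies $a'-(a+1)\in\{r,r-P\}$. Fix one of these two values, $j$, and consider a step of arc $k$. Its inner product with $q(a')$ vanishes unless $a'$ lies on arc $k-1$, $k$ or $k+1$. In that case, $|j|\le3\ell_k$ and $\|w(a')-w(a+1)\|\le2\theta_k|j|$. By (12), the inner product is then at most $2\rho^2\theta_k^2|j|$ in absolute value. The sum over all steps is at most
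$$\sum_{k:\,\ell_k\ge|j|/3}2\rho^2\ell_k\theta_k^2|j|=\frac{\pi^2\rho^2}2\sum_{k:\,\ell_k\ge|j|/3}\frac{|j|}{\ell_k}\le3\pi^2\rho^2<30\rho^2.$$
The two values of $j$ together contribute at most $60\rho^2$.

The total is at most $1/16+63\rho^2<3/16-\rho^2$. This proves (14) and the claim. The second equation in (6) now gives
$$z_{t+1}-z_t=-\gamma+\langle c_t,y_{t+1}-y_t\rangle=0.$$
Since $g^z$ depends only on $z$, it stays equal to $\gamma$, and the argument repeats at every step.

**The modulus.** Let $c_{t,k}$ be the part of $c_t$ in blocks whose next step lies on arc $k$. Then $\|c_{t,k}\|\le b_k/10$, so $\|c_t\|\le1/10$.

The curve $\phi\mapsto\sin(2\phi)(-\sin\phi,\cos\phi)$ is $2$-Lipschitz and vanishes at $0$ and $\pi/2$. In one time step, at most $\ell_k$ blocks of $c_{t,k}$ change, each by at most $2\theta_kb_k/(10\sqrt{\ell_k})$. Redrawing a sign causes no further change, because $c(0)=0$. Hence $\|c_{t+1,k}-c_{t,k}\|\le2^{-k}b_k/10$. By (10),
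$$\|c_{t+j}-c_t\|\le\sum_k\frac{b_k}{10}\min\{2,j2^{-k}\}\le\frac{\omega(j)}5.$$

The Hessian of $2R^c$ is $M^c=2A_c^\top A_c$, where $A_c(z,y)=(z-\langle c,y\rangle,y)$. For $\|c\|,\|c'\|\le1/4$, the singular values of $A_c$ and $A_{c'}$ lie in $[3/4,5/4]$. Thus
$$I\preceq M^c\preceq4I,\qquad\|M^c-M^{c'}\|\le5\|c-c'\|.\tag{15}$$
The regularizers $R_t=2R^{c_t}$ therefore satisfy (5) with $\kappa=4$ and have modulus $\omega$.

**Rescaling.** With regularizer $2R^{c_t}$ and step size $\eta$, the update is (6) with step size $\eta/2$. Multiply the noise by $\sigma$ and the set $Y$ by $\eta\sigma/2$. Take $f=Lz^2/2$ and $z_0=\sigma\gamma/L$, so that $g^z=\sigma\gamma$. All increments are then multiplied by $\eta\sigma/2$, and $z_t=z_0$ for every $t$. Since $z$ is unconstrained and $f$ does not depend on $y$, we have $\mathcal G(x_t)=(Lz_0)^2=\sigma^2\gamma^2$. ∎

### B.3 Proofs of Corollaries 1 and 2

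**Upper bounds.** Suppose $\omega(j)\le A\min\{1,(\delta j)^\alpha\}$ with $\delta\le1$. Splitting the sum at $2^k=1/\delta$ gives
$$B\le A\delta^\alpha\sum_{2^k\le1/\delta}2^{k(\alpha-1/2)}+4A\sqrt\delta.$$
For fixed $A$ and $\alpha$, it follows that
$$B^2=\begin{cases}O(\delta^{2\alpha}),&\alpha<1/2,\\ O(\delta\log^2(2/\delta)),&\alpha=1/2,\\ O(\delta),&\alpha>1/2.\end{cases}$$

Corollary 1 follows from Theorem 1 with $\delta=1-\beta_2$ and $\alpha=1/2$, using $1/T\le1/(4L\eta T)$.

For Corollary 2, take $\delta=\eta$ and $\sigma=G$. In the three cases, choose $\eta$ to be a small constant times $T^{-1/(1+2\alpha)}$, $T^{-1/2}/\log T$ and $T^{-1/2}$, respectively.

**Lower bound for small steps.** Suppose $\eta\le T^{-1/(1+2\alpha)}$, and let $\mu=(1+\eta T)^{-1/2}$. Run exact gradient descent on the function $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $f'(z)=\max\{-\mu,\min\{z,\mu\}\}$, starting at $z_0=\mu(1+\eta T)$. Then $\Delta\le1$, and for all $t\le T$,
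$$\mathcal G(z_t)=\mu^2\ge\tfrac12T^{-2\alpha/(1+2\alpha)}.$$

**Lower bound for large steps.** Suppose $\eta>T^{-1/(1+2\alpha)}$. Put $\varrho=\eta/400$ and $\delta=\min\{1,\varrho^\alpha\}$. Apply Theorem 2 with $L=1$, $\sigma=1/2$ and $\omega(j)=\delta\min\{1,j\}$. Then $\Delta\le1$, $\|g_t\|\le1$ and $B\ge\delta$. Consequently,
$$\mathcal G(x_t)=\Omega(\min\{1,\eta^{2\alpha}\})=\Omega(T^{-2\alpha/(1+2\alpha)}).$$

It remains to realize these regularizers by a Hölder metric. Before rescaling, states of different phases are at distance at least $1/4$. Distinct states of the same phase are at distance at least $0.76\rho>1/50$. After rescaling by $\eta/4$, distinct states are therefore at least $2\varrho$ apart.

Write $c_{\bar y}$ for the shear of the state $\bar y$, which has norm at most $\delta/10$. Define
$$\tilde c(y)=\sum_{\text{states }\bar y}c_{\bar y}\,\max\{0,\,1-\|y-\bar y\|/\varrho\}.$$
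The bumps have disjoint interiors, so $\tilde c$ agrees with the shear at every state and
$$\|\tilde c(y)-\tilde c(y')\|\le\frac\delta5\min\Big\{1,\frac{\|y-y'\|}\varrho\Big\}\le\frac15\|y-y'\|^\alpha.$$
By (15), the metric $M(z,y)=M^{\tilde c(y)}$ is $\alpha$-Hölder with $H=1$ and $\kappa=4$, and it generates the same run. ∎
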